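\documentclass[12pt]{amsart}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\OO}{\mathcal O}
\newcommand{\bq}{\mathbf q}
\newcommand{\PC}{\overline{\mathbb P_K^C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[A Gaussian derivation of the conditional measures]
{A Gaussian derivation of the conditional measures of the Bergman point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bufetov's formula, with its normalization corrected, for the conditional law of the Bergman point process of the unit disc in a set of finite hyperbolic area, given the particles outside. The proof rests on a change of variable in the constant term of the Gaussian power series and on Jensen's formula.
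\end{abstract}

\maketitle

\section{Introduction}

\subsection{Formulation of the main result}

Bufetov \cite[Theorem 1.2]{Buf} showed that the zeros of the Gaussian power series in a relatively compact open subset of the disc, conditioned on all the other zeros, form an L-ensemble whose kernel is built from regularized Blaschke products. His proof starts from the description of Palm measures due to Bufetov and Qiu \cite[Theorem 1.4]{BQ}, which relies on the Shirai--Takahashi theorem and on a general theory of regularized multiplicative functionals. It then passes through Palm measures of all orders and evaluates a Hilbert--Carleman determinant. In this note we replace all these steps by two direct computations with the series. One shows what happens to its law when a zero is divided out, and the other identifies the regularized Blaschke product.

Let $a_0,a_1,\dots$ be independent complex random variables with density $\pi^{-1}e^{-|a|^2}$ with respect to the Lebesgue measure $dA$, and put
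\[
f(z)=\sum_{n\ge0}a_nz^n,\qquad z\in\DD=\{|z|<1\}.
\]
Write $Z(f)$ for the zero set of $f$ and $\Prob_K$ for its law, a measure on the space $\Conf(\DD)$ of locally finite subsets of $\DD$. Peres and Vir\'ag \cite[Theorem 1]{PV} proved that $\Prob_K$ is the determinantal process with the Bergman kernel $K(z,w)=\pi^{-1}(1-z\bar w)^{-2}$: its correlation functions with respect to $dA$ are $\det K(q_j,q_k)_{j,k=1,\dots,m}$. In particular, its intensity is the M\"obius-invariant measure
\[
d\mu(z)=\frac{dA(z)}{\pi(1-|z|^2)^2}
=\frac{\sqrt{-1}}{2\pi}\,\frac{dz\wedge d\bar z}{(1-|z|^2)^2}.
\]

For $q\in\DD$ let $b_q(z)=(z-q)/(1-\bar qz)$. The sets $\{|b_q|<r\}$, $0<r<1$, are the Lobachevskian balls centred at $q$. For $X\in\Conf(\DD)$ define
\begin{equation}\label{psi-r}
\Psi_{q,r}(X)=\prod_{x\in X:\,|b_q(x)|<r}|b_q(x)|^2\cdot
\exp\biggl(\int_{\{|b_q|<r\}}\bigl(1-|b_q|^2\bigr)\,d\mu\biggr).
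\end{equation}
By the invariance of $\mu$, the exponential factor equals $(1-r^2)^{-1}$. Let $\gamma=-\int_0^\infty e^{-t}\log t\,dt$ be the Euler--Mascheroni constant.

\begin{proposition}\label{modulus}
There is a sequence $r_n\to1$ such that, for each fixed $q\in\DD$, the limit $\tilde\Psi_q=\lim_{r\to1}\Psi_{q,r}$ exists in $L_1(\Conf(\DD),\Prob_K)$ and, along $r_n$, almost surely. Moreover, almost surely,
\begin{equation}\label{psi-f}
\tilde\Psi_q(Z(f))=e^{\gamma-1}(1-|q|^2)\,|f(q)|^2 .
\end{equation}
In particular, $\int\tilde\Psi_q\,d\Prob_K=e^{\gamma-1}$.
\end{proposition}

We normalize the functional to have mean one, setting
\begin{equation}\label{psi-bar}
\overline\Psi_q(X)=e^{1-\gamma}\lim_{n\to\infty}\Psi_{q,r_n}(X)
\end{equation}
when a finite limit exists, and $\overline\Psi_q(X)=0$ otherwise. This is a Borel function of the pair $(q,X)$.

Let $\DD=B\sqcup C$ be a Borel partition. For $X$ distributed according to $\Prob_K$, write $\PC$ for the law of $X\cap C$, and $\Prob_K(\,\cdot\,|C;Y)$ for the conditional law of $X\cap B$ given $X\cap C=Y$.

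\begin{theorem}[Bufetov]\label{main}
Assume that $\mu(B)<\infty$, as is the case when $B$ has compact closure in $\DD$. Then the following holds for $\PC$-almost every $Y$. The limit \eqref{psi-bar} defining $\overline\Psi_q(Y)$ exists for $\mu$-almost every $q$, the kernel
\begin{equation}\label{L}
L_Y(q_1,q_2)=
\frac{\sqrt{(1-|q_1|^2)\overline\Psi_{q_1}(Y)}\,\sqrt{(1-|q_2|^2)\overline\Psi_{q_2}(Y)}}{1-q_1\bar q_2}
\end{equation}
defines a nonnegative trace class operator on $L_2(B,\mu)$, and $\Prob_K(\,\cdot\,|C;Y)$ is the L-ensemble
\begin{equation}\label{main-formula}
\eta_{Y,0}\biggl(1+\sum_{m=1}^\infty\frac1{m!}
\det L_Y(q_j,q_k)_{j,k=1,\dots,m}\,\prod_{j=1}^m d\mu(q_j)\biggr),
\end{equation}
where
\[
\eta_{Y,0}=\Prob_K(\#_B=0\,|\,C;Y)=\det(1+L_Y)^{-1}.
\]
\end{theorem}

Here $\#_B$ counts the particles in $B$. In \eqref{main-formula}, the term $1$ is the unit mass at the empty configuration, and the $m$-th term is a measure on ordered tuples in $B^m$, carried to configurations by forgetting the order. This convention accounts for the factor $1/m!$.

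\subsection{The Point Process $\Prob_K$ and the Functional $\overline\Psi_q$}

\subsubsection{Normalization}
The formulas above correct those printed in the arXiv version of \cite{Buf}, whose numbering we use, in three places.

First, the integral in \eqref{psi-r} is taken against $\mu$, as in the last display of \cite{Buf}. In \cite[(3)]{Buf} the square in the denominator is missing; without it the integral stays bounded and the limit is zero.

Second, the mean of $\tilde\Psi_q$ is $e^{\gamma-1}$ and not $e^{\gamma-1}/2$. The method of \cite[Section 3]{Buf} gives the same value once the sign in its determinant is corrected: $\det_2(1-K_1)=\prod_{k\ge2}(1-1/k)e^{1/k}=e^{\gamma-1}$.

Third, the numerator of the kernel is printed in \cite[(7)]{Buf} as $\overline\Psi_{q_1}\overline\Psi_{q_2}$. The weights that the argument there produces, through its formula (10) and its Proposition 1.3, are the right-hand side of \eqref{cauchy} below, and these are the minors of \eqref{L}. The change is forced: $L_Y(q,q)$ is the conditional one-particle density divided by $\eta_{Y,0}$, so it has to be $\overline\Psi_q(Y)$.

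\subsubsection{Two estimates}
We use the determinantal property only through two standard inequalities. If $D$ is a relatively compact Borel set, the first two correlation functions give
\begin{equation}\label{variance}
\E\,\#_D=\mu(D),\qquad
\Var\#_D=\mu(D)-\iint_{D\times D}|K|^2\,dA\,dA\le\mu(D).
\end{equation}
If $v\colon\DD\to[0,1]$ is Borel and compactly supported, then
\begin{equation}\label{laplace}
\E\prod_{x\in Z(f)}(1-v(x))=\det\bigl(1-\sqrt vK\sqrt v\bigr)\le\exp\Bigl(-\int v\,d\mu\Bigr),
\end{equation}
because the eigenvalues of $\sqrt vK\sqrt v$ lie in $[0,1]$ and sum to $\int v\,d\mu$.

\subsubsection{Reconstruction of $|f|$ from the zeros}
Identity \eqref{psi-f} is a variant of the reconstruction theorem of Peres and Vir\'ag \cite[Theorem 6]{PV}, in which the product is regularized by the rank of each zero. The idea of proving it by Jensen's formula is theirs. Fang, Guo, Hou and Zhou \cite{FGHZ} have recently realized the weighted Bergman processes as zero sets of random analytic functions, and they express the moduli of these functions through the regularized logarithmic statistic of \cite{BQ}. We assume neither result, and prove Proposition \ref{modulus} in full in Section \ref{sec-modulus}.

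\subsection{Removal of Zeros and Conditional Measures}

Let $\OO$ be the space of holomorphic functions on $\DD$ that are not identically zero, with the topology of locally uniform convergence. For $\bq=(q_1,\dots,q_m)\in\DD^m$ and $g\in\OO$ put
\[
b_\bq=\prod_{j}b_{q_j},\qquad
\Delta(\bq)=\prod_{j<k}|b_{q_k}(q_j)|^2,\qquad
W_\bq(g)=\prod_{j}(1-|q_j|^2)|g(q_j)|^2 .
\]

\begin{proposition}\label{removal}
The zeros of $f$ are almost surely simple. For every $m\ge1$ and every Borel function $H\colon\DD^m\times\OO\to[0,\infty]$,
\begin{equation}\label{removal-formula}
\E\sum_{\bq}H(\bq,f/b_\bq)
=\int_{\DD^m}\Delta(\bq)\,\E\bigl[W_\bq(f)\,H(\bq,f)\bigr]\,d\mu^{\otimes m}(\bq),
\end{equation}
where the sum runs over ordered $m$-tuples of distinct zeros of $f$.
\end{proposition}

This is a formula of Kac--Rice type. For $H$ depending on $\bq$ alone, it is the computation in \cite[Section 3]{PV}. The mechanism also appears in that paper: conditioning on $f(q)=0$ multiplies $f$ by $b_q$ in law \cite[Proposition 12]{PV}, and conditioning on the presence of a zero biases the derivative there \cite[Lemma 18]{PV}. Holroyd and Soo \cite[Proposition 13]{HS} deduced insertion and deletion tolerance of $\Prob_K$ from the results of \cite{PV}.

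Our observation is that, if the whole quotient $f/b_\bq$ is kept in the formula, then \eqref{psi-f} turns it into an equation for the zero set from which the conditional measures can be read off. That last step is the classical one from the theory of Gibbs processes, cf.\ \cite{NZ}.

\begin{proof}[Derivation of Theorem \ref{main} from the two propositions]
Cauchy's determinant formula
\[
\det\Bigl(\frac1{1-q_j\bar q_k}\Bigr)_{j,k}
=\frac{\prod_{j<k}|q_j-q_k|^2}{\prod_{j,k}(1-q_j\bar q_k)}
=\frac{\Delta(\bq)}{\prod_j(1-|q_j|^2)}
\]
gives
\begin{equation}\label{cauchy}
\det L_Y(q_j,q_k)_{j,k=1,\dots,m}=\Delta(\bq)\prod_{j=1}^m\overline\Psi_{q_j}(Y).
\end{equation}
By Proposition \ref{modulus} and Fubini's theorem, almost surely the limit \eqref{psi-bar} at $X=Z(f)$ exists for $\mu$-almost every $q$, and $\overline\Psi_q(Z(f))=W_q(f)$ for almost every $q$. The weight $\Delta(\bq)W_\bq(f)$ in \eqref{removal-formula} may therefore be replaced by $\det L_{Z(f)}(q_j,q_k)$.

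Let $\Lambda_Y$ be the measure in parentheses in \eqref{main-formula}, and write $\Lambda_Y(F)$ for the integral of $F$ against it. Take nonnegative Borel functions $F,G$ on $\Conf(\DD)$ and apply \eqref{removal-formula} to
\[
H(\bq,g)=\frac1{m!}\,\chi_{B^m}(\bq)\,\chi_{\{Z(g)\cap B=\varnothing\}}\,F(\{q_1,\dots,q_m\})\,G(Z(g)).
\]
A tuple $\bq$ contributes to the left-hand side only if it enumerates $Z(f)\cap B$, and then $Z(f/b_\bq)=Z(f)\cap C$. So the left-hand side is the integral of $F(X\cap B)G(X\cap C)$ over the event $\{\#_B=m\}$. Since $\mu(B)<\infty$, the number $\#_B$ is almost surely finite. Summing over $m$, with the trivial term $m=0$ included, we get
\begin{equation}\label{disintegration}
\int F(X\cap B)\,G(X\cap C)\,d\Prob_K(X)
=\int_{\{\#_B=0\}}\Lambda_Y(F)\,G(Y)\,d\Prob_K(Y).
\end{equation}

The choice $F=1$ shows that $\PC$ has density $\chi_{\{\#_B=0\}}(Y)\Lambda_Y(1)$ with respect to $\Prob_K$. This density is almost surely finite, and $\Lambda_Y(1)\ge1$. Hence the right-hand side of \eqref{disintegration} equals
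\[
\int\frac{\Lambda_Y(F)}{\Lambda_Y(1)}\,G(Y)\,d\PC(Y),
\]
which says that $\Prob_K(\,\cdot\,|C;Y)=\Lambda_Y/\Lambda_Y(1)$ for $\PC$-almost every $Y$. This is \eqref{main-formula}, with $\eta_{Y,0}=1/\Lambda_Y(1)$ the mass of the empty configuration. The existence of the limit \eqref{psi-bar} for almost every $q$ passes from $\Prob_K$ to $\PC$ by absolute continuity.

Finally, $L_Y(p,q)=\sum_{n\ge0}\varphi_n(p)\overline{\varphi_n(q)}$ pointwise, where
\[
\varphi_n(q)=q^n\sqrt{(1-|q|^2)\overline\Psi_q(Y)},\qquad
\sum_n\|\varphi_n\|^2_{L_2(B,\mu)}=\int_BL_Y(q,q)\,d\mu(q)\le\Lambda_Y(1).
\]
Thus $L_Y$ is nonnegative and of trace class whenever $\Lambda_Y(1)<\infty$. By the Cauchy--Binet formula the $m$-th term of $\Lambda_Y(1)$ is $\tr\wedge^mL_Y$, so $\Lambda_Y(1)$ is the Fredholm series of $\det(1+L_Y)$.
\end{proof}

The next two sections prove the propositions, independently of each other.

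\section{Proof of Proposition \ref{removal}}

\subsection{Division by a Blaschke factor}
For $q\in\DD$ consider the holomorphic function
\[
g_q=\frac{f-f(q)}{b_q}.
\]
It does not depend on $a_0$.

\begin{lemma}\label{division}
For every $q\in\DD$ and every Borel function $\Phi\colon\OO\to[0,\infty]$,
\[
\E\bigl[\Phi(g_q)\,e^{-|q\,g_q(0)|^2}\bigr]=(1-|q|^2)\,\E\,\Phi(f).
\]
\end{lemma}

\begin{proof}
We have
\[
\frac{f(z)-f(q)}{z-q}=\sum_{n\ge0}u_nz^n,\qquad u_n=\sum_{l>n}a_lq^{\,l-n-1},
\]
and $\E\,u_k\bar u_n=q^{\,n-k}/(1-|q|^2)$ for $k\le n$. Multiplying by $1-\bar qz$, we see that the Taylor coefficients of $g_q$ are $c_0=u_0$ and $c_n=u_n-\bar qu_{n-1}$, $n\ge1$. For $0\le k<n$,
\[
\E\,u_k\bar c_n=\frac{q^{\,n-k}-q\cdot q^{\,n-1-k}}{1-|q|^2}=0,\qquad
\E\,u_n\bar c_n=\frac{1-q\bar q}{1-|q|^2}=1 .
\]
So the jointly complex Gaussian centred variables $c_n$ are orthogonal, hence independent. They are standard for $n\ge1$, while $c_0=g_q(0)$ has density
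\[
\pi^{-1}(1-|q|^2)\,e^{-(1-|q|^2)|c|^2}.
\]
Multiplied by $e^{-|qc|^2}$, this becomes $1-|q|^2$ times the standard density.
\end{proof}

\subsection{Removal of one zero}
Condition on $h=f-a_0$, which is independent of $a_0$ and almost surely nonconstant. A multiple zero of $f$ can occur only if $-a_0$ is one of the countably many critical values of $h$. The zeros are therefore almost surely simple.

A point $q$ is a zero of $f$ exactly when $a_0=-h(q)$, and in that case $f/b_q=g_q$. We take $q$ as the variable of integration in place of $a_0$. The real Jacobian of $h$ is $|h'|^2$, so for any Borel $\varphi\ge0$ the change of variables formula reads
\[
\int_{\mathbb C}\ \sum_{q:\,h(q)=-a}\varphi(q)\,dA(a)=\int_\DD\varphi(q)\,|h'(q)|^2\,dA(q).
\]
Take $\varphi(q)=\pi^{-1}e^{-|h(q)|^2}H(q,g_q)$ and average over $h$:
\[
\E\sum_{q\in Z(f)}H(q,f/b_q)
=\frac1\pi\int_\DD\E\bigl[H(q,g_q)\,|h'(q)|^2e^{-|h(q)|^2}\bigr]\,dA(q).
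\]
Evaluating the identity $h-h(q)=b_qg_q$ at $0$, and its derivative at $q$, gives
\[
h(q)=q\,g_q(0),\qquad h'(q)=\frac{g_q(q)}{1-|q|^2}.
\]
Lemma \ref{division} with $\Phi(g)=H(q,g)|g(q)|^2$ now yields
\begin{equation}\label{one-zero}
\E\sum_{q\in Z(f)}H(q,f/b_q)=\int_\DD\E\bigl[W_q(f)\,H(q,f)\bigr]\,d\mu(q).
\end{equation}
This is \eqref{removal-formula} for $m=1$.

\subsection{Conclusion of the proof}
Assume \eqref{removal-formula} for some $m$. An $(m+1)$-tuple of distinct zeros of $f$ consists of an $m$-tuple $\bq$ of distinct zeros and a zero $p$ of $f/b_\bq$. Applying the induction hypothesis to the function $(\bq,g)\mapsto\sum_{p\in Z(g)}H(\bq,p,g/b_p)$, we write the left-hand side of \eqref{removal-formula} for $m+1$ as
\[
\int_{\DD^m}\E\sum_{p\in Z(f)}\Delta(\bq)\,W_\bq(f)\,H(\bq,p,f/b_p)\,d\mu^{\otimes m}(\bq).
\]
By the definitions, $\Delta(\bq)W_\bq(f)=\Delta(\bq,p)W_\bq(f/b_p)$. For fixed $\bq$ the summand is thus a function of $p$ and $f/b_p$, and \eqref{one-zero} transforms the last display into
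\[
\int_{\DD^m}\int_\DD\Delta(\bq,p)\,\E\bigl[W_\bq(f)\,W_p(f)\,H(\bq,p,f)\bigr]\,d\mu(p)\,d\mu^{\otimes m}(\bq).
\]
This is the right-hand side of \eqref{removal-formula} for $m+1$. \qed

\section{Proof of Proposition \ref{modulus}}\label{sec-modulus}

We begin with $q=0$. The variable $\xi_{r,\theta}=\sqrt{1-r^2}\,f(re^{i\theta})$ is standard complex Gaussian, so $|\xi_{r,\theta}|^2$ is exponential with mean one. Consequently $\ell_{r,\theta}=\gamma+\log|\xi_{r,\theta}|^2$ is centred, has finite moments of all orders, and has a law that does not depend on $r$ or $\theta$. Let $N_r$ be the number of zeros of $f$ in $\{|z|<r\}$. Jensen's formula
\[
\log|f(0)|^2=\frac1{2\pi}\int_0^{2\pi}\log|f(re^{i\theta})|^2\,d\theta
+\sum_{x\in Z(f),\,|x|<r}\log\frac{|x|^2}{r^2}
\]
can be rewritten as
\begin{equation}\label{jensen}
\Psi_{0,r}(Z(f))=|f(0)|^2\,r^{2N_r}\,e^{\gamma-J_r},\qquad
J_r=\frac1{2\pi}\int_0^{2\pi}\ell_{r,\theta}\,d\theta .
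\end{equation}

We let $r\to1$. Since $\mu(\{|z|<r\})=r^2/(1-r^2)$, the estimate \eqref{variance} shows that $(1-r^2)N_r$ has mean $r^2$ and variance at most $1-r^2$. It therefore tends to $1$ in probability, and $r^{2N_r}\to e^{-1}$ in probability.

Next, for distinct $\theta,\theta'\in[0,2\pi)$,
\[
\E\,\xi_{r,\theta}\overline{\xi_{r,\theta'}}=\frac{1-r^2}{1-r^2e^{i(\theta-\theta')}}\longrightarrow0,
\]
so the Gaussian pair $(\xi_{r,\theta},\xi_{r,\theta'})$ converges in law to a pair of independent standard variables. Hence $\ell_{r,\theta}\ell_{r,\theta'}$ converges in law to a product of two independent centred variables. By the Cauchy--Schwarz inequality, the products $\ell_{r,\theta}\ell_{r,\theta'}$ are bounded in $L_2$ uniformly in $r,\theta,\theta'$. Their expectations are thus uniformly bounded and tend to zero, and dominated convergence gives
\[
\E J_r^2=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\E\,\ell_{r,\theta}\ell_{r,\theta'}\,d\theta\,d\theta'\longrightarrow0 .
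\]

By \eqref{jensen}, we conclude that $\Psi_{0,r}(Z(f))\to e^{\gamma-1}|f(0)|^2$ in probability. The convergence also holds in $L_1$, because the family is bounded in $L_2$. Indeed, \eqref{laplace} with $v(z)=(1-|z|^4)\chi_{\{|z|<r\}}$ gives
\[
\E\,\Psi_{0,r}(Z(f))^2\le\frac1{(1-r^2)^2}\exp\biggl(-\int_0^{r^2}\frac{1+t}{1-t}\,dt\biggr)=e^{r^2}\le e .
\]

For arbitrary $q\in\DD$, the inverse of $b_q$ is $b_{-q}$, and we put
\[
f_q(z)=\frac{\sqrt{1-|q|^2}}{1+\bar qz}\,f(b_{-q}(z)).
\]
The identity
\[
1-b_{-q}(z)\overline{b_{-q}(w)}=\frac{(1-|q|^2)(1-z\bar w)}{(1+\bar qz)(1+q\bar w)}
\]
shows that the Gaussian function $f_q$ has covariance $(1-z\bar w)^{-1}$, and hence the same law as $f$. Also $|f_q(0)|^2=(1-|q|^2)|f(q)|^2$, and $Z(f_q)=b_q(Z(f))$, so that $\Psi_{0,r}(Z(f_q))=\Psi_{q,r}(Z(f))$. It follows that
\[
\varepsilon(r)=\E\,\bigl|\Psi_{q,r}(Z(f))-e^{\gamma-1}(1-|q|^2)|f(q)|^2\bigr|
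\]
does not depend on $q$ and tends to zero as $r\to1$.

Thus $\Psi_{q,r}$ is Cauchy in $L_1(\Conf(\DD),\Prob_K)$, and its limit satisfies \eqref{psi-f}. Along any sequence $r_n\to1$ with $\sum_n\varepsilon(r_n)<\infty$, the convergence is almost sure for each $q$. The value of the mean follows from $\E|f(q)|^2=(1-|q|^2)^{-1}$. This establishes Proposition \ref{modulus}, and with it Theorem \ref{main}. \qed

\end{document}
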